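# Instance-Optimal Compressed Sensing via Latent MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling recovers signals from any prior with a near-optimal number of Gaussian measurements. We show that penalized least squares over the seed of a generative model (latent MAP) does so too, for every bounded prior, when the generator is the entropic optimal transport map. The guarantee is dimension-free and tolerates Wasserstein model error. Its approximation constant can be made arbitrarily close to 1, whereas posterior sampling cannot beat $\sqrt2$. We also find the exact threshold for the penalty weight. With $m$ measurements, noise level $\sigma$ and covering radius $\eta$, the threshold is $(\sigma^2+\eta^2)/m$, so the Bayesian weight $\sigma^2/m$ is always on the wrong side. The guarantee fails, at every weight, for the unregularized transport map and for the diffusion probability flow.

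## 1 Introduction

Compressed sensing asks us to estimate a structured signal $x^*\in\mathbb R^n$ from $m\ll n$ noisy linear measurements
$$y=Ax^*+\xi .$$
We take $A_{ij}\sim\mathcal N(0,1/m)$ and $\xi_i\sim\mathcal N(0,\sigma^2/m)$, all independent, and draw $x^*$ from a distribution $R$.

Jalal, Karmalkar, Dimakis and Price [11] showed that this problem is governed by the approximate covering number $\mathrm{Cov}_{\eta,\delta}(R)$, the least number of $\eta$-balls that hold $1-\delta$ of the mass. Posterior sampling succeeds with $O(\log \mathrm{Cov})$ measurements, and no method can use many fewer.

Their experiments compare it with an optimization method. Given a generator $G$ with a standard Gaussian seed, *latent MAP* outputs $\hat x=G(\hat z)$, where
$$\hat z\in\arg\min_z\ \|y-AG(z)\|^2+\gamma\|z\|^2 .\tag{1}$$
Bayes' rule prescribes $\gamma=\sigma^2/m$. They find that this choice produces artifacts, while a "modified MAP" with tuned hyperparameters is competitive with posterior sampling. Their theory covers neither version.

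The estimator (1) depends on the generator, and not only on the distribution generated. The ball $\|z\|\le\sqrt n/2$ has exponentially small probability, so $G$ can be changed arbitrarily there with almost no effect on its samples. Yet this ball contains the seeds that (1) prefers.

So we ask: **is there a canonical way to turn a prior into a generator that makes latent MAP instance-optimal? If so, which weights work?**

### 1.1 Contributions

Our main theorem says that entropic optimal transport provides such a generator.

**Theorem 1.1.** *Let $R$ be supported on a ball of radius $r$. Suppose some algorithm, using an arbitrary matrix $A_0\in\mathbb R^{m_0\times n}$ at noise level $\sigma$, has error $O(\sigma)$ with probability $1-\delta$. Write $\|A_0\|_\infty$ for the largest row norm. Let $P$ have bounded support and satisfy $\mathcal W_p(R,P)\le\sigma\delta^{1/p}$ for some $p\ge1$. Then latent MAP with an entropic transport generator of $P$ has error $O(\sigma)$ with probability $1-O(\delta)$, using*
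$$m=O\Big(m_0\log\Big(1+\frac{m_0r^2\|A_0\|_\infty^2}{\sigma^2}\Big)+\log\frac1\delta\Big)$$
*Gaussian measurements.*

This matches the guarantee for posterior sampling in [11, Theorem 1.1].

**Contribution 1: The choice of generator.** Let $\Gamma=\mathcal N(0,I_n)$. We use the following standard map.

**Definition 1.2.** For $\varepsilon\ge0$, let $\pi$ be the coupling of $X\sim P$ and $Z\sim\Gamma$ that minimizes
$$\tfrac12\mathbb E\|X-Z\|^2+\varepsilon\,\mathrm{KL}(\pi\,\|\,P\otimes\Gamma).$$
The *transport generator* of $P$ is $G_\varepsilon(z)=\mathbb E[X\mid Z=z]$.

The map $G_0$ is the Brenier map, and $G_0(Z)\sim P$. For $\varepsilon>0$, the coupling is a latent variable model whose stochastic decoder generates $P$ exactly. The map $G_\varepsilon$ is the mean of that decoder, as in the usual treatment of variational autoencoders.

**Contribution 2: Sample complexity upper bound.**

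**Theorem 1.3 (Upper bound).** *For every $\lambda>1$ and $\kappa\in(0,1)$ there is a constant $C$ with the following property. Let $0<\delta\le1/7$, $\sigma\ge0$ and $\eta>\omega\ge0$. Let $P$ have bounded support and $\mathcal W_p(R,P)\le\omega\delta^{1/p}$. Take*
$$k\ge\log\mathrm{Cov}_{\eta-\omega,\delta}(P)+2\log\tfrac1\delta,\qquad m\ge Ck,\qquad \varepsilon=\frac{\eta}{\sqrt k},\qquad\gamma=\lambda\,\frac{\sigma^2+\eta^2}{m}.$$
*With probability at least $1-5\delta$ over $x^*\sim R$, $A$ and $\xi$, every minimizer of (1) with $G=G_\varepsilon$ satisfies*
$$\|\hat x-x^*\|\le\frac{\lambda+1}{\lambda-1}\,\eta+\kappa\sqrt{\sigma^2+\eta^2}.\tag{2}$$

Neither the dimension, the radius of the support, nor a Lipschitz constant appears. Taking $\lambda$ large and $\kappa$ small brings the error arbitrarily close to $\eta$.

This limit is optimal. Let $R=P$ be uniform on the sphere of radius $\eta$, and let $n\to\infty$ with $m$ fixed. The component of $x^*$ in $\ker A$ has norm $(1-o(1))\eta$ with high probability, and its direction is uniform given the data. So every estimator has error at least $(1-o(1))\eta$, and posterior sampling has error at least $(\sqrt2-o(1))\eta$.

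**Contribution 3: The exact threshold for the weight.** If $\lambda<1$, the error can be unbounded even when one ball covers the prior.

**Theorem 1.4 (Lower bound).** *Fix $\lambda,\delta\in(0,1)$, $\sigma\ge0$ and $\eta,M>0$. For every large enough $m$ and every $\varepsilon>0$, there is a prior $P$ of bounded support with $\mathrm{Cov}_{\eta,\delta}(P)=1$ for which the following holds. If $x^*\sim P$, $G=G_\varepsilon$ and $\gamma=\lambda(\sigma^2+\eta^2)/m$, then with probability at least $1-2\delta$ every minimizer of (1) has $\|\hat x-x^*\|>M$.*

The Bayesian weight corresponds to $\lambda=\sigma^2/(\sigma^2+\eta^2)<1$. Thus, for the same generator, modified MAP is instance-optimal and MAP is not.

**Contribution 4: Other canonical generators fail.** The Brenier map works for priors made of low-dimensional pieces (Corollary 3.7). In general it loses a factor of order $\sqrt{n/m}$ (Theorem 4.1). The probability flow of a diffusion model fails even when almost all of the mass is on two points (Theorem 4.2).

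### 1.2 Related Work

The closest work is [11], whose covering number and lower bound we use. Its upper bound has been extended to general measurement operators [1] and to one-bit measurements [18], again for posterior sampling.

Bora et al. [5] introduced optimization over the seed, with guarantees that scale with the seed dimension. Asim et al. [2] proposed it for invertible generators and analyzed the linear case. Li and Hand [16] give more recent results for linear generators. We know of no earlier covering-number guarantee for (1) with a full-dimensional seed and an arbitrary prior.

Penalties based on discrete code lengths do have guarantees [3, 12]. In particular, Barron and Cover [3] multiply the code length by a factor greater than one, which resembles our condition $\lambda>1$. Those arguments count codewords. Here the seeds of a given length form a sphere in $\mathbb R^n$, and we use convexity in place of counting.

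Gradients of convex functions have been used as generative models [10], and $G_\varepsilon$ is the entropic map studied in [20]. The Gaussian width of a distribution, which appears in our bound for $\varepsilon=0$, goes back to Fernique and is characterized by Liu [17]. We apply Gordon's inequality [9] in the manner developed for convex recovery [7, 21]. Lemma 3.6 uses the zonoid trimmed regions of [13]. Optimizing the seed of a diffusion or flow model is common in practice [4], and the probability flow is known to differ from optimal transport [14].

## 2 Background and Notation

Norms are Euclidean, logarithms are natural, and $\mathcal W_p$ is the Wasserstein distance. For a distribution $Q$ with mean $\bar x$, let
$$\mathrm{Var}(Q)=\mathbb E_Q\|X-\bar x\|^2,\qquad w(Q)=\sup\mathbb E\langle X-\bar x,Z\rangle,$$
where the supremum is over couplings of $Q$ and $\Gamma$. We write $Q\le cP$ if $Q(B)\le cP(B)$ for all Borel sets $B$.

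**Transport potentials.** Let $P$ have bounded support. For $\varepsilon>0$, the optimal coupling exists and is unique. A coupling is optimal if and only if it has the form
$$\pi(dx,dz)=e^{(\langle x,z\rangle-\psi(x)-\varphi(z))/\varepsilon}\,P(dx)\,\Gamma(dz)\tag{3}$$
with $\psi\in L^1(P)$ and $\varphi\in L^1(\Gamma)$ [19, Theorem 4.2]. Hence we may take
$$\varphi(z)=\varepsilon\log\int e^{(\langle x,z\rangle-\psi(x))/\varepsilon}\,dP(x).\tag{4}$$
This function is smooth and convex, and $G_\varepsilon=\nabla\varphi$. For $\varepsilon=0$, we have $G_0=\nabla\varphi$ almost everywhere, for a convex Lipschitz $\varphi$ that is unique up to a constant [6].

For any convex $\varphi:\mathbb R^n\to\mathbb R$, we read (1) as minimizing
$$F(z,x)=\|y-Ax\|^2+\gamma\|z\|^2\quad\text{over}\quad\mathcal G=\{(z,x):x\in\partial\varphi(z)\}.$$
The minimum is attained when $\gamma>0$.

**Gaussian facts.** Let $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent standard Gaussians. Throughout, $k>0$ and $a=\sqrt{2k}$.

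- **(G1) Tails.** $\Pr[g_0>a]\le e^{-k}/2$. Each of the events $\|h\|>\sqrt m+a$ and $\|h\|^2<m-2\sqrt{mk}$ has probability at most $e^{-k}$.
- **(G2) Isoperimetry** [15]. If $\Gamma(S)\ge e^{-k}/2$, then $\Pr[\mathrm{dist}(g,S)>2a]\le e^{-k}/2$.
- **(G3) Talagrand's inequality** [15]. If a distribution $\nu$ satisfies $\nu\le e^k\Gamma$, then $\mathcal W_2(\nu,\Gamma)\le a$.
- **(G4) Gordon's inequality** [9, Lemma 3.1]. For countably many $u_i\in\mathbb R^n$ and $b_i\in\mathbb R$, and fixed $\zeta\in\mathbb R^m$,
$$\Pr\big[\forall i:\ \|\sqrt mAu_i+\zeta\|+g_0\|u_i\|\ge b_i\big]\ \ge\ \Pr\big[\forall i:\ \big\|\,\|u_i\|h+\zeta\big\|+\langle g,u_i\rangle\ge b_i\big].$$
- **(G5) Singular values** [8]. For $D\ge m$, the singular values of an $m\times D$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt D$, except with probability $2e^{-t^2/2}$. For $D=m\to\infty$, after division by $\sqrt m$, their empirical law converges in probability to the density $\sqrt{4-s^2}/\pi$ on $[0,2]$.

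## 3 Upper Bound

### 3.1 Single-Atom Case

We first describe the argument when $\varepsilon=0$ and the signal is an atom $\bar x$ of $P$ with mass $e^{-k}$. The rest of $P$ is arbitrary.

The seeds that produce $\bar x$ form the convex set $S=\{z':\bar x\in\partial\varphi(z')\}$, which has Gaussian measure $e^{-k}$. A convex set this large contains a point of norm at most $a$. So the truth has a short seed.

Next, the subgradient of a convex function is monotone:
$$\langle x-\bar x,z'-z\rangle\le0\qquad\text{for all }(z,x)\in\mathcal G,\ z'\in S.$$
By (G2), a typical Gaussian vector $g$ is within $2a$ of $S$. Therefore
$$\langle g,x-\bar x\rangle\le\|x-\bar x\|\,(\|z\|+2a)\qquad\text{for all }(z,x)\in\mathcal G .$$
Seen from $\bar x$, the outputs of all seeds of length $\rho$ have no more Gaussian width than a subspace of dimension about $(\rho+2a)^2$.

This suggests where the threshold lies. Fitting noise of energy $\sigma^2$ with $\rho^2$ dimensions lowers the squared residual by about $\sigma^2\rho^2/m$, at a cost of $\gamma\rho^2$. If the signal is at distance $\eta$ from the atom, that offset acts as extra noise of energy $\eta^2$.

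The following definition keeps the two properties we used, with some slack.

**Definition 3.1.** A point $\bar x$ is a *$(k,\Delta)$-anchor* of $\varphi$ if there is a closed convex set $S$ with $\Gamma(S)\ge e^{-k}/2$ such that
$$\langle x-\bar x,z'-z\rangle\le\Delta\qquad\text{for all }(z,x)\in\mathcal G,\ z'\in S.$$

**Lemma 3.2.** *Let $\bar x$ be a $(k,\Delta)$-anchor. Fix $\xi$, and fix $x^*$ with $\|x^*-\bar x\|\le\eta$. With probability at least $1-3e^{-k}$ over $A$, every $(z,x)\in\mathcal G$ satisfies, with $d=\|x-x^*\|$,*
$$\|y-Ax\|\ge\sqrt{d^2+\|\xi\|^2}-\frac{(d+\eta)(\|z\|+6a)+\Delta}{\sqrt m}.$$

All proofs for this section are in Appendix A.

### 3.2 Going beyond atoms

A general prior has no atoms. We must show that it still has anchors, that they have short seeds, and that most signals are near one.

**Means are anchors.** The key step is that the mean of any substantial part of $P$ behaves like an atom.

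**Lemma 3.3.** *Let $\varphi$ be the potential of $G_\varepsilon$, and let $Q\le e^kP$ be a distribution with $\mathrm{Var}(Q)\le\eta^2$. Then the mean of $Q$ is a $(k,\Delta)$-anchor, with*
$$\Delta=2\varepsilon k+\eta^2/\varepsilon\quad\text{if }\varepsilon>0,\qquad\qquad\Delta=2w(Q)+2a\eta\quad\text{if }\varepsilon=0.$$

The width $w(Q)$ can be of order $\eta\sqrt n$. Entropic regularization removes this dependence on dimension, since $\varepsilon=\eta/\sqrt k$ gives $\Delta=3\eta\sqrt k$.

**Short seeds.** An anchor need not be in the range of the generator, but a short seed comes close to it.

**Lemma 3.4.** *If $\bar x$ is a $(k,\Delta)$-anchor and $\rho>0$, then some $(z^\circ,x^\circ)\in\mathcal G$ has $\|z^\circ\|\le a+\rho$ and $\|x^\circ-\bar x\|\le\Delta/\rho$.*

Lemmas 3.2 and 3.4 give a guarantee for each fixed signal.

**Theorem 3.5.** *Let $\lambda>1$ and $\kappa\in(0,1)$. Put $\theta=\kappa^2(1-1/\lambda)^2/16$ and $C_0=144(17\lambda/\theta)^3$. Let $x^*$ be within distance $\eta>0$ of a $(k,\Delta)$-anchor of a convex function $\varphi$. Suppose*
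$$m\ge C_0\,(k+\Delta^2/\eta^2),\qquad\gamma=\lambda(\sigma^2+\eta^2)/m .$$
*With probability at least $1-7e^{-k}$, some pair in $\mathcal G$ has*
$$F(z,x)\le(1+\theta)(\sigma^2+\eta^2),\tag{5}$$
*and every such pair satisfies (2) with $\hat x=x$.*

A global minimizer is therefore not needed. Any seed that passes the test (5) is accurate, however it was found.

**From covers to means.** The mean of a ball can be nearly $2\eta$ from some of its points. To obtain the exact threshold, we choose the mean more carefully.

**Lemma 3.6.** *Let $B_1,\dots,B_N$ be disjoint Borel sets, each inside a ball of radius $\eta$, with total $P$-mass at least $1-\delta$. Let $k\ge\log N+2\log(1/\delta)$. With probability at least $1-3\delta$, a sample from $P$ is within $\eta$ of the mean of a distribution $Q\le e^kP$ that is concentrated on one $B_i$.*

Theorems 1.3 and 1.1 follow, along with two variants.

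**Corollary 3.7.** *Let $\gamma=\lambda(\sigma^2+\eta^2)/m$ and $m\ge26C_0k$.*

1. *If $x^*$ is any fixed signal with $P(\mathcal B(x^*,\eta))\ge e^{-k}$, then (2) holds for $G_{\eta/\sqrt k}$ with probability at least $1-7e^{-k}$.*
2. *In the setting of Lemma 3.6, suppose each $B_i$ lies in an affine subspace of dimension at most $k$. Then (2) holds for the Brenier map $G_0$ and $x^*\sim P$ with probability at least $1-3\delta-7e^{-k}$.*

## 4 Lower Bound

We now show that the larger weight, the entropic term and the transport structure each matter. The proofs are in Appendix B.

For Theorem 1.4, we put most of the mass on a small sphere of very high dimension, and the rest on a huge sphere in an $m$-dimensional subspace. A seed of squared length about $m$ can then fit the measurements exactly inside that subspace. When $\lambda<1$, this is cheaper than accepting the residual $\sigma^2+\eta^2$.

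Without the entropic term, a rare component can occupy the origin of the seed space.

**Theorem 4.1.** *Let $L=\frac{\eta}{20}\sqrt{n/m}$ with $\eta>0$, and suppose $L^2\ge\sigma^2+\eta^2$. There is a prior $P$ of bounded support on $\mathbb R^n$, with mass $1-O(e^{-\Omega(m)})$ in one ball of radius $\eta$, for which the following holds. For $x^*\sim P$, with probability $1-O(e^{-\Omega(m)})$, latent MAP with $G_0$ has error at least $L$ for every $\gamma>0$.*

This order is the worst possible. Since $w(Q)\le\eta\sqrt n$, Theorem 3.5 with a suitably enlarged radius gives error $O(\sigma+\eta+\eta\sqrt{n/m})$ for $G_0$ once $m\ge Ck$.

Finally we consider diffusion models. Up to a change of time and scale, the probability flow of $P$ is
$$u'(t)=\mathbb E[X\mid Z+tX=u(t)],\qquad u(0)=z,$$
where $X\sim P$ and $Z\sim\Gamma$ are independent. Its generator is $G_{\rm flow}(z)=\lim_{t\to\infty}u(t)/t$, wherever this limit exists.

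**Theorem 4.2.** *Let $\sigma\le1$ and $\delta\in(0,1)$. For every $m$ there is a prior $P$ on the unit ball of $\mathbb R^{25m+1}$, with mass $1-\delta$ on two points, for which the following holds. For $x^*\sim P$, with probability $1-\delta-O(e^{-\Omega(m)})$ and for every $\gamma>0$, every seed that comes close enough to the infimum in (1) with $G=G_{\rm flow}$ has error at least $1$.*

## 5 Conclusion

Latent MAP is instance-optimal for every bounded prior, provided the generator is the entropic transport map and the weight is a suitable multiple of $(\sigma^2+\eta^2)/m$. The covering guarantee holds for every multiple above one and fails for every multiple below one.

Our results are statistical: we do not show that gradient descent reaches the level (5). They are consistent with the gap between MAP and modified MAP observed in [11], but the Glow model used there is not a transport map. We leave open the boundary case $\lambda=1$ and the best constant in (2) for fixed $\lambda$.

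## A Upper Bound Proofs

### A.1 Proof of Lemma 3.2

Put $\zeta=\sqrt m\,\xi$. By (G1) and (G2), the following all hold except with probability $\frac52e^{-k}$:
$$\mathrm{dist}(g,S)\le2a,\qquad\langle g,x^*-\bar x\rangle\ge-a\eta,\qquad\|h\|^2\ge m-2\sqrt{mk},\qquad\langle h,\zeta\rangle\ge-a\|\zeta\|.$$
Assume they do, and choose $z'\in S$ with $\|g-z'\|\le2a$.

Take $(z,x)\in\mathcal G$. Set $u=x^*-x$, $d=\|u\|$ and $\ell=\sqrt{md^2+\|\zeta\|^2}$. Since $\|x-\bar x\|\le d+\eta$, the anchor property gives
$$\langle g,x-\bar x\rangle=\langle g-z',x-\bar x\rangle+\langle z'-z,x-\bar x\rangle+\langle z,x-\bar x\rangle\le(d+\eta)(\|z\|+2a)+\Delta .$$
By Cauchy–Schwarz,
$$\|dh+\zeta\|^2\ge\ell^2-ad\big(\sqrt{2m}\,d+2\|\zeta\|\big)\ge\ell^2-\sqrt6\,ad\,\ell ,$$
so $\|dh+\zeta\|\ge\ell-\sqrt6\,ad$. Combining these bounds,
$$\|dh+\zeta\|+\langle g,u\rangle\ge b(z,x):=\ell-\sqrt6\,ad-a\eta-(d+\eta)(\|z\|+2a)-\Delta .$$

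The thresholds $b(z,x)$ are deterministic. Apply (G4) to a countable dense subset of $\mathcal G$, and discard the event $g_0>a$. With probability at least $1-3e^{-k}$, every pair in that subset satisfies
$$\sqrt m\,\|y-Ax\|\ge b(z,x)-ad\ge\ell-(d+\eta)(\|z\|+6a)-\Delta .$$
The inequality extends to all of $\mathcal G$ by continuity. ∎

### A.2 Proof of Lemma 3.3

Let $\bar x$ be the mean of $Q$, and let $f(z)=\varphi(z)-\langle\bar x,z\rangle$. Reweight the optimal coupling by setting $\pi_Q=\frac{dQ}{dP}(x)\,\pi$. Its $Z$-marginal $\nu$ satisfies $\nu\le e^k\Gamma$. We claim that $f$ is bounded below and that
$$\mathbb E_\nu f-\inf f\le\Delta/2.\tag{6}$$

*Case $\varepsilon>0$.* Use $P\ge e^{-k}Q$ in (4), and then Jensen's inequality. This gives, for all $z$,
$$f(z)\ge-\varepsilon k-\mathbb E_Q\psi .$$
Let $\nu_x$ be the law of $Z$ given $X=x$, and let $\mu_x$ be its mean. A distribution with mean $\mu_x$ has relative entropy at least $\|\mu_x\|^2/2$ with respect to $\Gamma$. So (3) gives, for $P$-almost every $x$,
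$$\langle x,\mu_x\rangle-\psi(x)-\mathbb E_{\nu_x}\varphi=\varepsilon\,\mathrm{KL}(\nu_x\|\Gamma)\ge\tfrac\varepsilon2\|\mu_x\|^2 .$$
Therefore
$$\mathbb E_{\nu_x}f\le\langle x-\bar x,\mu_x\rangle-\tfrac\varepsilon2\|\mu_x\|^2-\psi(x)\le\frac{\|x-\bar x\|^2}{2\varepsilon}-\psi(x).$$
Averaging over $x\sim Q$ gives $\mathbb E_\nu f\le\eta^2/(2\varepsilon)-\mathbb E_Q\psi$. This proves (6).

*Case $\varepsilon=0$.* Let $\psi$ be the convex conjugate of $\varphi$. Then $\varphi(z)+\psi(x)\ge\langle x,z\rangle$, with equality $\pi$-almost surely. In particular $\psi\in L^1(P)$. Averaging the inequality over $Q$ gives $\inf f\ge-\mathbb E_Q\psi$. The equality gives
$$\mathbb E_\nu f=\mathbb E_{\pi_Q}\langle X-\bar x,Z\rangle-\mathbb E_Q\psi .$$
By (G3), we can couple $Z$ with $Z'\sim\Gamma$ so that $\mathbb E\|Z-Z'\|^2\le a^2$. Then $\mathbb E\langle X-\bar x,Z\rangle\le w(Q)+a\eta$, which proves (6).

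In both cases, let $S=\{f\le\inf f+\Delta\}$. This set is closed and convex. By (6) and Markov's inequality $\nu(S)\ge1/2$, so $\Gamma(S)\ge e^{-k}/2$. If $(z,x)\in\mathcal G$, then $x-\bar x\in\partial f(z)$. Hence for $z'\in S$,
$$\langle x-\bar x,z'-z\rangle\le f(z')-f(z)\le\Delta .\qquad∎$$

### A.3 Proof of Lemma 3.4

The set $S$ contains a point $z'$ with $\|z'\|\le a$. Otherwise it would lie in a half-space of measure less than $e^{-k}/2$, by (G1).

Let $z^\circ$ minimize $\varphi(z)-\langle\bar x,z\rangle$ over the closed ball $\mathcal B(z',\rho)$. The optimality condition provides $x^\circ\in\partial\varphi(z^\circ)$ and $s\ge0$ with $x^\circ-\bar x=s(z'-z^\circ)$, where $s=0$ unless $\|z^\circ-z'\|=\rho$. In either case
$$\rho\,\|x^\circ-\bar x\|=\langle x^\circ-\bar x,z'-z^\circ\rangle\le\Delta .\qquad∎$$

### A.4 Proof of Theorem 3.5

Rescale the signal space so that $\sigma^2+\eta^2=1$. Then $\gamma=\lambda/m$. Put
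$$\alpha=\frac{6a+\Delta/\eta}{\sqrt m},\qquad\beta=\alpha^{2/3}.$$
We have $\alpha^2\le144(k+\Delta^2/\eta^2)/m$. The assumption on $m$ therefore gives $17\lambda\beta\le\theta$, and hence $4\alpha\le\theta$. By (G1), $\big|\|\xi\|-\sigma\big|\le\alpha$ except with probability $2e^{-k}$. Condition on such a $\xi$.

*Some pair satisfies (5).* Apply Lemma 3.4 with $\rho=\sqrt{\beta m}$. The resulting pair does not depend on $A$, and it satisfies
$$d^\circ:=\|x^\circ-x^*\|\le\eta+\beta\le2,\qquad\|z^\circ\|^2\le2\beta m .$$
The vector $y-Ax^\circ$ has the law of $d^\circ h/\sqrt m+\xi$. Except with probability $\frac32e^{-k}$, we have $\|h\|\le\sqrt m+a$ and $\langle h,\xi\rangle\le a\|\xi\|$. Expanding the square then gives
$$\|y-Ax^\circ\|\le\sqrt{(d^\circ)^2+\|\xi\|^2}+\sqrt2\,ad^\circ/\sqrt m\le1+3\beta .$$
So $F(z^\circ,x^\circ)\le(1+3\beta)^2+2\lambda\beta\le1+17\lambda\beta\le1+\theta$.

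*Every such pair is accurate.* Assume the event of Lemma 3.2, and let $F(z,x)\le1+\theta$. Write $d=\|x-x^*\|$ and $t=d+\eta$, so that $d^2+\sigma^2=1+t^2-2\eta t$. The lemma and Cauchy–Schwarz give
$$\sqrt{1+t^2-2\eta t}-\alpha(1+t)\le\|y-Ax\|+\frac{t\|z\|}{\sqrt m}\le\sqrt{(1+\theta)(1+t^2/\lambda)} .$$
The first square root is at most $1+t$, and $(b-b')_+^2\ge b^2-2bb'$ for $b,b'\ge0$. Squaring therefore yields
$$1+t^2-2\eta t-4\alpha(1+t^2)\le1+t^2/\lambda+\theta(1+t^2).$$
With $c=1-1/\lambda$, this implies $(c-2\theta)t^2-2\eta t-2\theta\le0$. Since $2\theta=\kappa^2c^2/8\le c/2$,
$$t\le\frac{2\eta}{c-2\theta}+\sqrt{\frac{2\theta}{c-2\theta}}\le\frac{2\eta}c+\frac{8\theta}{c^2}+\sqrt{\frac{4\theta}c}\le\frac{2\eta}c+\kappa .$$
Now $d=t-\eta$ and $2/c-1=(\lambda+1)/(\lambda-1)$, which gives (2). The failure probabilities sum to at most $7e^{-k}$. ∎

### A.5 Proof of Lemma 3.6

Discard the sets with $P(B_i)<\delta/N$. This loses mass at most $\delta$.

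For a remaining set $B_i\subseteq\mathcal B(c_i,\eta)$, let $K_i$ be the set of means of distributions $Q\le P(\cdot\mid B_i)/\delta$. Each such $Q$ satisfies $Q\le(N/\delta^2)P\le e^kP$. The set $K_i$ is convex, and it is compact because the densities form a weak-* compact set.

Let $\bar x$ be the point of $K_i$ nearest to $c_i$. Then $K_i$ does not meet
$$H=\{x:\langle x-\bar x,\bar x-c_i\rangle<0\}.$$
If $P(H\mid B_i)\ge\delta$, the mean of $P(\cdot\mid B_i\cap H)$ would lie in $K_i\cap H$. So $P(H\mid B_i)<\delta$. For $x\in B_i\setminus H$, expanding the square gives $\|x-\bar x\|^2\le\|x-c_i\|^2\le\eta^2$. The total excluded mass is at most $3\delta$. ∎

### A.6 Proofs of Theorem 1.3, Corollary 3.7 and Theorem 1.1

*Theorem 1.3.* By Markov's inequality, we can couple $x^*\sim R$ with $x\sim P$ so that $\|x^*-x\|\le\omega$ except with probability $\delta$. Make an optimal cover of $P$ disjoint, and apply Lemma 3.6 with radius $\eta-\omega$.

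Except with probability $4\delta$, the signal $x^*$ is then within $\eta$ of the mean of some $Q\le e^kP$ with $\mathrm{Var}(Q)\le\eta^2$. By Lemma 3.3, that mean is a $(k,3\eta\sqrt k)$-anchor. Conditionally on $x^*$, Theorem 3.5 applies when $m\ge10C_0k$. It fails with probability at most $7e^{-k}\le7\delta^2\le\delta$. ∎

*Corollary 3.7.* For part 1, take $Q=P(\cdot\mid\mathcal B(x^*,\eta))$. Its mean is within $\eta$ of $x^*$, and its variance is at most $\eta^2$. For part 2, each $Q$ from Lemma 3.6 has $w(Q)\le\eta\sqrt k$ by Cauchy–Schwarz in its subspace. In both parts Lemma 3.3 gives $\Delta\le5\eta\sqrt k$, so Theorem 3.5 applies. ∎

*Theorem 1.1.* We may assume $\delta\le1/35$. The lower bound [11, Theorem 4.1] says that the assumed algorithm forces
$$\log\mathrm{Cov}_{C_1\sigma,4\delta}(R)=O\Big(m_0\log\Big(1+\frac{m_0r^2\|A_0\|_\infty^2}{\sigma^2}\Big)+\log\frac1\delta\Big)$$
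for a constant $C_1$. The Wasserstein assumption gives
$$\mathrm{Cov}_{(C_1+1)\sigma,5\delta}(P)\le\mathrm{Cov}_{C_1\sigma,4\delta}(R).$$
Apply Theorem 1.3 with $5\delta$ in place of $\delta$, and with $\omega=\sigma$, $\eta=(C_1+2)\sigma$, $\lambda=2$ and $\kappa=1/2$. ∎

## B Lower Bound Proofs

Subscripts denote components in an orthogonal decomposition of $\mathbb R^n$, and the corresponding restrictions of $A$.

### B.1 Proof of Theorem 1.4

Rescale so that $\sigma^2+\eta^2=1$, and assume $M\ge1$. Put $\rho=\sqrt m+\sqrt{2\log(2/\delta)}$.

*The prior.* Let $\mathbb R^n=E_1\oplus E_2$, with $\dim E_1=D$ and $\dim E_2=m$. Let $U_1$ be uniform on the sphere of radius $\eta$ in $E_1$, and let $U_2$ be uniform on the sphere of radius $L$ in $E_2$. We choose $D$ and then $L$ below. Define
$$\varphi_j(z_j)=\varepsilon\log\int e^{\langle x,z_j\rangle/\varepsilon}dU_j(x),\qquad\varphi(z)=\varepsilon\log\Big(e^{\varphi_1(z_1)/\varepsilon}+e^{(\varphi_2(z_2)-L\rho)/\varepsilon}\Big).$$
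Consider the probability measure
$$e^{(\langle x,z\rangle-\varphi(z))/\varepsilon}\,(U_1+e^{-L\rho/\varepsilon}U_2)(dx)\,\Gamma(dz).$$
Its $Z$-marginal is $\Gamma$. By rotation invariance, its $X$-marginal is a mixture $P=(1-q)U_1+qU_2$. The measure has the form (3), so the transport generator of $P$ is
$$G(z)=(1-b(z))\nabla\varphi_1(z_1)+b(z)\nabla\varphi_2(z_2),\qquad b(z)=\Big(1+e^{(\varphi_1(z_1)+L\rho-\varphi_2(z_2))/\varepsilon}\Big)^{-1}.$$
Moreover $q=\mathbb E\,b(Z)$.

*Choice of $D$.* If $T$ has density proportional to $e^{st}(1-t^2)^{(D-3)/2}$ on $[-1,1]$, with $s\ge0$, then integration by parts gives $(D-1)\mathbb ET=s\,\mathbb E(1-T^2)\le s$. Hence
$$\|\nabla\varphi_1(z_1)\|\le\frac{\eta^2\|z_1\|}{\varepsilon(D-1)}.$$
Also $\mathbb E\|A_1\|_F^2=D$, so $\|A_1\|\le\sqrt{Dm}$ with probability at least $1-1/m$. Choose $D$ so large that, on this event,
$$\|A_1G(z)_1\|\le1/m\qquad\text{whenever }\|z\|\le\rho+1.\tag{7}$$

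*Choice of $L$.* As $L\to\infty$, we have $\varphi_2(z_2)/L\to\|z_2\|$ and $\|\nabla\varphi_2(z_2)\|/L\to1$ for $z_2\ne0$. So $b(z)\to\mathbf 1\{\|z_2\|>\rho\}$ when $\|z_2\|\ne\rho$. For large $L$ this has three consequences.

1. We have $q\le\delta$, since $q\to\Pr[\|Z_2\|>\rho]\le\delta/2$. Thus $\mathrm{Cov}_{\eta,\delta}(P)=1$.
2. If $\|z_2\|\le\rho-1$, then $\|G(z)_2\|\le Le^{-L/\varepsilon}\le1/m$. This uses $\varphi_1\ge0$ and $\varphi_2(z_2)\le L\|z_2\|$.
3. On $E_2$ the map $G$ is continuous and radial, and its norm at radius $\rho+1$ tends to infinity. So seeds of norm at most $\rho+1$ reach any prescribed bounded subset of $E_2$.

*The minimizer.* Condition on $x^*\sim U_1$, which has probability at least $1-\delta$. Then $y\sim\mathcal N(0,I/m)$ is independent of the square matrix $A_2$. The remaining statements hold with probability tending to one as $m\to\infty$, uniformly in $\varepsilon$.

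By item 3, we can take $L$ so large that $A_2^{-1}y$ has a seed of norm at most $\rho+1$. Therefore
$$\min F\le\lambda(\rho+1)^2/m=\lambda+o(1).$$
Every minimizer $(\hat z,\hat x)$ has $\|\hat z\|\le\rho+1$, so (7) applies to it.

Suppose $\|\hat z_2\|\le\rho-1$. Item 2 and $\|A_2\|\le3$ give $\|A\hat x\|\le4/m$. Then $F\ge1-o(1)$, which is impossible because $\lambda<1$. So $\|\hat z_2\|>\rho-1$, and
$$\|y-A\hat x\|^2\le\frac\lambda m\big((\rho+1)^2-(\rho-1)^2\big)=o(1).$$
By (7), $\|y-A_2\hat x_2\|=o(1)$ as well.

Let $\tau=1/(8M^2)$. By (G5), at least $\tau m/2$ singular values of $A_2$ are at most $\tau$. The projection of $y$ onto their left singular vectors has norm at least $\sqrt{\tau/2}-o(1)=1/(4M)-o(1)$. If $\|\hat x_2\|\le M$, the same projection of $A_2\hat x_2$ has norm at most $\tau M=1/(8M)$, a contradiction. Since $x^*\in E_1$, we conclude that $\|\hat x-x^*\|\ge\|\hat x_2\|>M$. ∎

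### B.2 Proof of Theorem 4.1

Write $\mathbb R^n=\mathbb Re_0\oplus E_1\oplus E_2$ with $\dim E_2=4m$. The hypothesis implies $n\ge400m$, so $\dim E_1\ge n/2$. Let
$$\varphi(z)=\max\big\{\eta\|z_1\|,\ Lz_0+2L\|z_2\|+L\sqrt m\big\},$$
and let $P$ be the law of $\nabla\varphi(Z)$. Since $\varphi$ is convex, it is the Brenier potential of $P$.

Except with probability $O(e^{-\Omega(m)})$, we have $Z_0\le\sqrt m$, $\|Z_2\|\le3\sqrt m$ and $\|Z_1\|\ge\sqrt n/2$. The second term in the maximum is then at most $8L\sqrt m=0.4\,\eta\sqrt n$, which is less than the first. So $P$ puts all but $O(e^{-\Omega(m)})$ of its mass on the sphere of radius $\eta$ in $E_1$. Fix $x^*$ on that sphere.

Near the origin the second term is the larger one, so
$$\partial\varphi(0)=\{Le_0+v:\ v\in E_2,\ \|v\|\le2L\}.$$
Except with probability $O(e^{-\Omega(m)})$, we have $\|y-LAe_0\|\le\frac32L$, and the singular values of $A_2$ are at least $\frac34$. These bounds follow from (G1) and (G5). Then $A_2v=y-LAe_0$ has a solution with $\|v\|\le2L$, so $\min F=0$.

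For every $\gamma>0$, each minimizer therefore has $\hat z=0$. It follows that $\langle\hat x-x^*,e_0\rangle=L$. ∎

### B.3 Proof of Theorem 4.2

Write $\mathbb R^{25m+1}=\mathbb Re_0\oplus E_1$. Let $P$ put mass $(1-\delta)/2$ on each of $\pm e_0$, and spread mass $\delta$ uniformly over the sphere of radius $\frac12$ in $E_1$.

The velocity $u'(t)$ is the mean of $P$ reweighted by $\exp(t\langle u,x\rangle-t^2\|x\|^2/2)$. By Jensen's inequality, the sphere has unnormalized weight at least $\delta e^{-t^2/8}$. So as long as $|u_0|\le1$,
$$|u_0'|\le\delta^{-1}e^{-3t^2/8}\sinh(t|u_0|)\le\delta^{-1}e^{-3t^2/8}\sinh(t)\,|u_0| .$$
Let
$$r_0=\exp\Big(-\delta^{-1}\int_0^\infty e^{-3t^2/8}\sinh t\,dt\Big)>0 .$$
If $\|z\|<r_0$, Grönwall's inequality gives $|u_0(t)|<1$ for all $t$. The normalized weight of the two atoms is then at most $\delta^{-1}e^{-3t^2/8}\cosh t$, which tends to zero.

By symmetry, $u_1'$ is a nonnegative multiple of $u_1$. If $z_1\ne0$, then $u_1$ keeps its direction and $t\|u_1(t)\|\to\infty$, so $u'(t)\to z_1/(2\|z_1\|)$. Hence for $\|z\|<r_0$,
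$$G_{\rm flow}(z)=\frac{z_1}{2\|z_1\|}\ \text{ if }z_1\ne0,\qquad G_{\rm flow}(z)=0\ \text{ if }z_1=0 .$$

Now let $x^*=\pm e_0$, which has probability $1-\delta$. Except with probability $O(e^{-\Omega(m)})$, we have $\|y\|\le\frac32$, and the singular values of $A_1$ are at least $\frac72$. Then $A_1v=y$ has a solution of norm less than $\frac12$. Adding a vector from $\ker A_1$ gives a solution $v$ of norm exactly $\frac12$.

The seeds $sv$ with $s\downarrow0$ show that the infimum in (1) is zero. Any seed with objective value below $\gamma r_0^2$ has $\|z\|<r_0$. Its output lies in $E_1$, at distance at least $1$ from $x^*$. ∎
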